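# WHEN CAN UNDERREGULARIZATION BE LEARNED FROM BLOCK-WISE STREAMING DATA?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average of local kernel ridge regression estimators can reach the minimax rate if each data block is underregularized by an amount that depends on the smoothness of the regression function. We determine when this amount can be learned from the blocks. We assume bounded outputs, eigenvalues of order $j^{-1/\alpha}$ with known $\alpha$, an unknown source exponent in $[\beta_1,\beta_2]$ with $\beta_2>1/2$, and a lower bound on block sizes of the kind used when the exponent is known. Let $N$ be the sample size and $d=N^{\alpha/(2\beta_2+\alpha)}$. If each block is processed in isolation, by any learning algorithm, the average can be minimax optimal over the whole range if and only if a fixed share of the data lies in blocks of size at least of order $N/\sqrt d$. If the blocks may also share their outputs and kernel matrices, the condition is that the squared block sizes sum to at least order $N^2/d$. Its necessity is proved under a reflection symmetry, which holds for Matérn kernels with uniform design on a cube. One-pass algorithms attain both thresholds. For equal blocks and exponents at least $1/2$, we also find the best risks beyond the thresholds, up to constants in the first case and, under the symmetry, up to a logarithmic factor in the second.

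**Keywords.** Learning theory; kernel ridge regression; streaming data; underregularization; adaptation; minimax lower bounds.

**AMS subject classifications.** 68T05; 68Q32; 62G08.

## 1. Introduction

Many data sets arrive in blocks, and a model is needed long before the last block is seen. A cheap way to maintain one is to fit each block on arrival and average the fits. Averaging reduces variance but not bias, so each fit must be regularized less than its own block would suggest. How much less depends on the smoothness of the target, which the analyst does not know. This paper asks whether the blocks can find it out.

Let $X$ be a compact metric space and $\rho$ a distribution on $X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho$. Let $K$ be a Mercer kernel with $K(x,x)\le1$ and reproducing kernel Hilbert space $H_K$. The kernel ridge regression (KRR) estimator on a sample $D$ is

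$$f_{D,\lambda}=\arg\min_{f\in H_K}\Big\{\frac1{|D|}\sum_{(x,y)\in D}(f(x)-y)^2+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

At time $s$ a block $D_s$ of $n_s$ new independent observations arrives. Put $N_t=\sum_{s\le t}n_s$. Zheng, Sun and Wu [26] studied the running average

$$F_t=\frac{N_{t-1}}{N_t}F_{t-1}+\frac{n_t}{N_t}f_{D_t,\lambda_t}.\tag{1.2}$$

For a source exponent $\beta\in(1/6,1]$ and block sizes of order $s^p$ with $p\ge4/(6\beta-1)$, they proved that $\lambda_s=N_s^{-1/(2\beta+1)}$ gives the capacity-independent optimal rate. This choice requires $\beta$. The same is true of the standard choices in distributed kernel regression [13, 14, 25], a difficulty emphasized in [18].

Two kinds of data-driven rules keep the economy of (1.2). In the first, each block tunes itself. An example is the rule of [7], which cross-validates locally and raises the selected parameter to the power $\log N/\log n$. We call an estimator *isolated* if

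$$F_t=\sum_{s\le t}\Phi_{t,s}(D_s).\tag{1.3}$$

In the second kind, the blocks combine local scores, such as cross-validation curves or marginal likelihoods [5, 19]. These are functions of $G_s$, the kernel matrix and output vector of $D_s$. We call an estimator *pooled* if

$$F_t=\sum_{s\le t}\Phi_{t,s}(D_s,G_1,\dots,G_t).\tag{1.4}$$

The $\Phi_{t,s}$ are arbitrary measurable maps into $L^2_{\rho_X}$. They may depend on $K$, $\rho_X$ and all block sizes. Thus (1.3) allows every local learning algorithm and bias correction. The class (1.4) contains every kernel expansion over the sample whose coefficients are computed from the outputs and the within-block kernel values, with unlimited communication.

Under the assumptions of Section 2, we prove three kinds of results.

(i) For arbitrary sequences of block sizes, we give a necessary and sufficient condition for isolated estimators to adapt to $\beta$.

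(ii) We do the same for pooled estimators, with necessity under a reflection symmetry. For $m$ equal blocks, pooling squares the admissible order of $m$.

(iii) We quantify the failure beyond these thresholds. For equal blocks and $\beta\ge1/2$ we find the best attainable risks, up to a logarithm in the pooled case. For isolated estimators, failure also occurs at fixed regression functions.

Section 2 states the results and compares them with earlier work. Sections 3 and 4 construct and analyze the algorithms. Section 5 proves the lower bounds.

## 2. Assumptions and main results

Fix $\rho_X$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2_{\rho_X}$. Let $L_Kf=\int K(\cdot,x)f(x)\,d\rho_X(x)$, with positive eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$.

**ASSUMPTION 2.1.** *For some $0<\alpha<1$ and $0<c_0\le1\le C_0$, we have $c_0j^{-1/\alpha}\le\sigma_j\le C_0j^{-1/\alpha}$ for all $j$.*

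Let $\mathcal P_\beta$ be the set of distributions with marginal $\rho_X$ such that $|y|\le1$ and $f_\rho=L_K^\beta g$ with $\|g\|\le1$.

**ASSUMPTION 2.2.** *We have $\rho\in\mathcal P_\beta$ for an unknown $\beta\in[\beta_1,\beta_2]$, where $0<\beta_1<\beta_2<\infty$ and $\beta_2>1/2$.*

We write $a\preceq b$ if $a\le Cb$, where $C$ depends only on $\alpha,c_0,C_0,\beta_2$ unless stated otherwise. The upper bounds use Assumption 2.1 only through

$$\mathcal N(\lambda):=\operatorname{Tr}\big(L_K(L_K+\lambda I)^{-1}\big)\preceq\lambda^{-\alpha}.$$

They therefore hold with $\alpha=1$ for every kernel. Our algorithms need no other knowledge of $\rho_X$.

Put

$$r=\beta/\alpha,\qquad R_\beta(F)=\sup_{\rho\in\mathcal P_\beta}\mathbf E\|F-f_\rho\|^2 .$$

The benchmark with $N$ observations is the rate $N^{-2r/(2r+1)}$, which is minimax for $\beta\ge1/2$ (see [4] and Section 5). A sequence $(F_t)$ is *adaptive* if

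$$\sup_t\ \sup_{\beta_1\le\beta\le\beta_2}N_t^{2r/(2r+1)}R_\beta(F_t)<\infty .$$

Define

$$\bar d_t=N_t^{\frac{\alpha}{2\beta_2+\alpha}},\qquad \pi_t(x)=\frac1{N_t}\sum_{s\le t:\ n_s\ge x}n_s,\qquad \mu=\max_{\beta_1\le\beta\le\beta_2}\frac{\beta\vee1}{2\beta+\alpha}.$$

Here $\bar d_t$ is the optimal effective dimension for the smoothest class, and $\pi_t(x)$ is the share of the data in blocks of size at least $x$.

**ASSUMPTION 2.3.** $\liminf_t\pi_t(N_t^\mu\log^2N_t)>0$.

This forces $2\beta_1+\alpha>1$. For equal blocks and $\beta\le1$, its exponent is the one used in [13] when $\beta$ is known. None of our lower bounds needs it.

**THEOREM 2.1.** *Under Assumptions 2.1–2.3, an adaptive sequence of isolated estimators exists if and only if*

$$\liminf_t\ \pi_t\Big(cN_t/\sqrt{\bar d_t}\Big)>0\quad\text{for some }c>0.\tag{2.1}$$

A lower bound for pooled estimators needs a further hypothesis, because for some kernels $G_s$ determines $D_s$.

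**ASSUMPTION 2.4.** *There is a measurable involution $\iota$ of $X$ that preserves $\rho_X$ and satisfies $K(\iota x,\iota x')=K(x,x')$. The $j$-th eigenvalue of $L_K$ on the odd functions, those with $f\circ\iota=-f$, is at least $c_0j^{-1/\alpha}$.*

Matérn kernels on a centered cube with uniform design satisfy this with $\iota x=-x$. The eigenvalue bound follows from the min-max principle applied to odd combinations of disjoint smooth bumps.

**THEOREM 2.2.** *Under Assumptions 2.1–2.3, an adaptive sequence of pooled estimators exists if*

$$\liminf_t\ \bar d_t\sum_{s\le t}\Big(\frac{n_s}{N_t}\Big)^2>0.\tag{2.2}$$

*If Assumption 2.4 also holds, then (2.2) is necessary.*

In both theorems the algorithm is the running average (1.2) with a data-driven $\lambda_s$. It skips blocks that are too small and uses three quarters of each block for tuning. If $\beta_2>1$, each KRR fit is replaced by a fixed linear combination of KRR fits. No block is revisited, and the pooled version keeps $O(\log n_s)$ scores from block $s$.

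Suppose that $a_1s^p\le n_s\le a_2s^p$, as in [26], and that $\mu<1$. The conditions then read as follows. The last column is for $K(x,x')=e^{-|x-x'|}$ with uniform design on $[-1,1]$, where $\alpha=1/2$, and $[\beta_1,\beta_2]=[1/2,1]$.

| Condition | Growth exponent | Example |
|---|---|---|
| Assumption 2.3 | $p>\mu/(1-\mu)$ | $p>2$ |
| Pooled, (2.2) | $p\ge2\beta_2/\alpha$ | $p\ge4$ |
| Isolated, (2.1) | $p\ge1+4\beta_2/\alpha$ | $p\ge9$ |

Two lessons from the case of known $\beta$ are reversed. First, the growth required in [26] decreases with smoothness, while the growth required for adaptation increases with it. Second, irregular growth can help. Inserting one block of size $N_t/\sqrt{\bar d_t}$ whenever $N_t$ doubles ensures (2.2), although these blocks hold a vanishing share of the data.

We next ask what can be achieved when adaptation is impossible. Write $\mathbf E_f$ for expectation when $y\in\{-1,1\}$ has conditional mean $f(x)$. Let $\epsilon(F)=\mathbf E_0\|F\|^2$ be the risk on pure noise. For $Q,d_0\ge1$ put

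$$\ell=\log\Big(e+\frac{Q^{1/(4r+1)}}{d_0}\Big),\qquad d_*=\Big(\frac Q\ell\Big)^{\frac1{4r+1}},$$

$$\Psi_\beta(N,Q,d_0)=\frac{d_0}N+N^{-\frac{2r}{2r+1}}+(d_0\vee d_*)^{-2r}.\tag{2.3}$$

The *cube kernel* is the linear kernel on $X=\prod_j\{\pm\sqrt{\sigma_j}\}\subset\ell^2$ with the uniform product measure, where $\sigma_j\propto j^{-1/\alpha}$ and $\sum_j\sigma_j=1$.

**THEOREM 2.3.** *Let Assumption 2.1 hold, and consider $m$ blocks of size $n$ with $N=mn\ge3$. Put $Q=n^2$ for isolated estimators and $Q=mn^2$ for pooled estimators.*

*(i) For each $d_0\ge1$ and each of the two types, there is one estimator $F$ with $\epsilon(F)\preceq d_0/N$ and*

$$R_\beta(F)\preceq\Psi_\beta(N,Q,d_0)+\Big(\frac{\log^2N}n\Big)^{2(\beta\wedge1)}\qquad\text{for all }0<\beta\le\beta_2.$$

*(ii) Every isolated estimator with $\epsilon(F)<\infty$ satisfies, with $d_0=1\vee N\epsilon(F)$,*

$$R_\beta(F)\succeq\Psi_\beta(N,Q,d_0)\qquad\text{for all }\tfrac12\le\beta\le\beta_2.$$

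*The same holds for pooled estimators with the cube kernel. Under Assumption 2.4 it holds for pooled estimators with $\ell$ replaced by $1$.*

If $n\ge N^\mu\log^2N$, the last term in (i) is absorbed by $\Psi_\beta$ on $[\beta_1,\beta_2]$. Every isolated estimator is then matched, up to a constant and simultaneously for all $\beta\in[\beta_1\vee\frac12,\beta_2]$, by a member of a one-parameter family. The parameter $d_0$ is the dimension fitted regardless of the data. The number $d_*$ is the largest dimension at which the tuning data can still detect signal.

A stream has one fixed distribution, while the worst case in $R_\beta(F_t)$ may change with $t$. The next theorem shows that the obstruction for isolated estimators does not rely on this change. Let $\mathcal B_\beta=\{L_K^\beta g:\ g\perp\ker L_K,\ \|g\|\le\frac12\}$, with the complete metric $\|g-g'\|$.

**THEOREM 2.4.** *Let Assumption 2.1 hold, let $\beta\ge1/2$, and suppose that $\max_{s\le t}n_s=o(N_t^{(4r+1)/(4r+2)})$. Let $(F_t)$ be isolated, with $\mathbf E_f\|F_t-f\|^2=o(N_t^{-2r/(2r+1)})$ for each $f\in\mathcal B_\beta$ that is a finite combination of eigenfunctions. Then*

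$$\limsup_tN_t^{2r/(2r+1)}\,\mathbf E_f\|F_t-f\|^2=\infty$$

*for all $f$ in a dense $G_\delta$ subset of $\mathcal B_\beta$.*

### 2.1. Connections and comparisons with distributed learning

Data-driven versions of distributed KRR with optimality guarantees were given in [23, 24]. They evaluate a combined model on local data, and so fall outside (1.4). So does nonlinear post-processing of the average.

Once such comparisons are allowed, our thresholds disappear. With equal blocks satisfying Assumption 2.3, average the fits from half of the blocks for each dyadic $\lambda$, truncate to $[-1,1]$, and validate on the other half. Lemma 3.1 and the standard hold-out inequality [8, Theorem 7.1] give the benchmark rate for every $\beta\in[\beta_1,\beta_2]$. Theorems 2.1 and 2.2 identify when comparisons across blocks can be avoided.

The closest results we know concern the Gaussian white noise model. Szabó and van Zanten showed in [19] that one particular pooled rule, the summed marginal likelihood, can fail. In [20] they studied adaptation with a minimal number of transmitted bits; see also [3]. They tune by local tests, and the exponent of our isolated threshold appears in their work. Their lower bound restricts the bits and allows any aggregation. Ours allows unlimited messages and restricts aggregation to summation. The testing rate behind our pooled threshold appears in [21], for combinations of local test statistics. A failure of separate tuning in a recalibration problem is proved in [12, Proposition 3.6]. We are not aware of earlier necessary and sufficient conditions for (1.3) or (1.4).

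Several ingredients are classical. The selection rule follows Lepskii's principle [11], and the extrapolation of KRR is as in [1]. The lower bounds combine the constrained risk idea of [2] with Ingster's mixtures [9] and a second moment calculation familiar from spiked covariance models [16]. The logarithm in (2.3) has the same origin as the one in [6].

## 3. Error bound for local estimators

Fix $N\ge3$, $1\le n_0\le N$ and $d_0\ge1$. All blocks in this section have sizes in $[n_0,N]$. Let $A_0$ and $A$ be large constants, chosen in this order and independently of $\beta$, and put

$$\lambda_{\min}=A_0\log^2N/n_0 .$$

If $\lambda_{\min}>1$, we use the zero estimator, and Proposition 3.1 below is trivial. Assume from now on that $\lambda_{\min}\le1$.

Let $k=\lceil\beta_2\rceil$ and $f_\lambda=(L_K+\lambda I)^{-1}L_Kf_\rho$. Define

$$\tilde f_{D,\lambda}=\sum_{i=1}^k(-1)^{i-1}\binom kif_{D,i\lambda},\qquad \tilde f_\lambda=\sum_{i=1}^k(-1)^{i-1}\binom kif_{i\lambda}.$$

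For $\beta_2\le1$ this is ordinary KRR. Partial fractions give $f_\rho-\tilde f_\lambda=\prod_{i=1}^k i\lambda(L_K+i\lambda I)^{-1}f_\rho$. Hence, for $\rho\in\mathcal P_\beta$ with $0<\beta\le\beta_2$,

$$\|\tilde f_\lambda-f_\rho\|\le(k\lambda)^\beta.\tag{3.1}$$

**The selection rule.** Split each block $D_u$ into disjoint parts $D_u^1,\dots,D_u^4$ of size $\nu_u=\lfloor n_u/4\rfloor$. Its score at dimension $d\ge2$ is

$$S_u(d)=\frac1{\nu_u}\sum_{(x,y)\in D_u^3}U^1(x)U^2(x),\qquad U^a=\tilde f_{D_u^a,\,d^{-1/\alpha}}-\tilde f_{D_u^a,\,(d/2)^{-1/\alpha}}.$$

The score is a function of $G_u$. By independence, $\mathbf ES_u(d)=\|\mathbf EU^1\|^2$. It therefore measures the part of the change in the fit that survives averaging.

Let $\mathcal U$ be a nonempty set of blocks, called the pool, and put $Q=\sum_{u\in\mathcal U}n_u^2$. If $d_0^{-1/\alpha}<\lambda_{\min}$, set $\hat\lambda=\lambda_{\min}$. Otherwise let $d_j=2^jd_0$, and let $J$ be the largest index with $d_J^{-1/\alpha}\ge\lambda_{\min}$. Note that $J\le\log_2N$. For $1\le j\le J$ put

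$$\bar S_j=\frac1Q\sum_{u\in\mathcal U}n_u^2S_u(d_j),\qquad \theta_j=A\Big(\sqrt{\frac{jd_j}Q}+\frac{d_j}N\Big).\tag{3.2}$$

Let $\hat\jmath$ be the largest $j$ with $\bar S_j>\theta_j$, or $0$ if there is none. Set $\hat\lambda=d_{\hat\jmath}^{-1/\alpha}$. The local estimator of block $s$ is $f_s=\tilde f_{D_s^4,\hat\lambda}$.

The analysis uses the quantities

$$b=\beta\wedge1,\qquad \eta=\lambda_{\min}^b,\qquad \gamma=\frac\eta{\log N},\qquad v=1\vee\lambda_{\min}^{2b-1}.$$

They satisfy

$$v\le1+n_0\gamma^2.\tag{3.3}$$

Write $T$ for $L_K$ acting on $H_K$, and put $T_\lambda=T+\lambda I$, $T_D=|D|^{-1}\sum_{(x,y)\in D}K_x\otimes K_x$ and $\|h\|_\lambda=\|T_\lambda^{1/2}h\|_K$, where $K_x=K(x,\cdot)$. Then $\|h\|\le\|h\|_\lambda$. For a real random variable $Y$, let $|Y|_q=(\mathbf E|Y|^q)^{1/q}$.

We use two standard inequalities for the mean $\bar Y$ of $\nu$ independent centered copies of $Y$.

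- If $Y$ takes values in a Hilbert space, $\|Y\|\le B$ and $\mathbf E\|Y\|^2\le\sigma^2$, then for $q\ge2$ [17],
$$\big|\|\bar Y\|\big|_q\le C\big(\sigma\sqrt{q/\nu}+Bq/\nu\big).\tag{3.4}$$
- If $Y$ is a self-adjoint operator with $\|Y\|\le B$, $\|\mathbf EY^2\|\le B$ and $\operatorname{Tr}\mathbf EY^2\le Ba$, then for $0<x\le1$ ([22, Theorem 7.7.1], [15]),
$$\mathbf P(\|\bar Y\|>x)\le C(1+a)e^{-c\nu x^2/B}.\tag{3.5}$$

**LEMMA 3.1.** *Let $|D|=\nu\in[n_0/8,N]$, $\lambda_{\min}\le\lambda\le1$ and $2\le q\le3\log N$. Write $\tilde f_{D,\lambda}=V+W$, where $V$ is the conditional mean given the inputs. Then*

$$\|\mathbf EV-\tilde f_\lambda\|\preceq\gamma,\qquad \|\mathbf EV\|_K\preceq\sqrt v,\qquad \big|\|V-\mathbf EV\|_\lambda\big|_q\preceq\sqrt{qv/\nu},$$

*and, for every $h\in H_K$,*

$$\big|\|W\|_\lambda\big|_q\preceq\sqrt{(\lambda^{-\alpha}+q)/\nu},\qquad |\langle W,h\rangle_K|_q\preceq\sqrt{q/\nu}\,\|T_\lambda^{-1/2}h\|_K .$$

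*Proof.* The norm $\|\cdot\|_\lambda$ increases with $\lambda$. By the triangle inequality, it suffices to treat ordinary KRR with $\lambda_{\min}\le\lambda\le k$.

Let $\Omega$ be the event that

$$\|T_\lambda^{-1/2}(T_D-T)T_\lambda^{-1/2}\|\le\delta:=\frac{C'\log N}{\sqrt{\nu\lambda}}\quad\text{and}\quad\operatorname{Tr}(T_\lambda^{-1}T_D)\le2\mathcal N(\lambda)+1 .$$

Apply (3.5) with $B=1/\lambda$ and $a=\mathcal N(\lambda)\le N$. Apply the scalar Bernstein inequality to the trace, whose summands lie in $[0,1/\lambda]$. For large $C'$ and then large $A_0$, we get $\delta\le1/2$ and $\mathbf P(\Omega^c)\le e^{-12\log^2N}$. Thus

$$\mathbf P(\Omega^c)^{1/q}\le N^{-4}.\tag{3.6}$$

Since $\lambda\ge1/N$, all random vectors below have norm $\preceq N$. The event $\Omega^c$ therefore contributes only $O(N^{-3})$ to their moments, which is negligible in each claimed bound. On $\Omega$, the operator $P=T_\lambda^{1/2}(T_D+\lambda I)^{-1}T_\lambda^{1/2}$ satisfies $\|P\|\le2$ and $\|P-I\|\le2\delta$.

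From $\lambda f_\lambda=L_K(f_\rho-f_\lambda)$ we obtain $T_\lambda^{1/2}(V-f_\lambda)=P\xi$. Here $\xi$ is the centered sample mean of

$$(f_\rho-f_\lambda)(x)\,T_\lambda^{-1/2}K_x .$$

The source condition gives $\|f_\rho-f_\lambda\|\le\lambda^b$ and $\|f_\lambda\|_K\le\sqrt v$. So these summands have norm at most $2\sqrt{v/\lambda}$ and second moment at most $\lambda^{2b-1}\preceq v$. Since $q\preceq\nu\lambda$, (3.4) gives $\big|\|\xi\|_K\big|_q\preceq\sqrt{qv/\nu}$. This proves the bound on $V-\mathbf EV$.

Because $\mathbf E\xi=0$,

$$\|\mathbf EV-f_\lambda\|_\lambda=\|\mathbf E(P-I)\xi\|_K\preceq\delta\sqrt{\lambda^{2b-1}/\nu}\preceq\frac{\lambda^{b-1}\log N}\nu .$$

The right side is $\preceq\gamma$ and also $\preceq\lambda^b$. Since $\|h\|_K\le\lambda^{-1/2}\|h\|_\lambda$, both bounds on $\mathbf EV$ follow.

Finally, $T_\lambda^{1/2}W=\sum_i\varepsilon_iw_i$, where $\varepsilon_i=y_i-f_\rho(x_i)$ and $w_i=\nu^{-1}PT_\lambda^{-1/2}K_{x_i}$. On $\Omega$, the operator $\sum_iw_i\otimes w_i$ has norm at most $6/\nu$ and trace $\preceq\lambda^{-\alpha}/\nu$. Given the inputs, the $\varepsilon_i$ are independent, centered and bounded by $2$. By symmetrization and contraction [10, Chapters 4 and 6], the $L^q$ norm of any seminorm of the sum is at most a constant times its value with standard Gaussian $\varepsilon_i$. The Gaussian moment bounds give the two claims on $W$. ∎

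**LEMMA 3.2.** *Let $e_j=\mathbf E\bar S_j$. For even $q$ with $2\le q\le2j$,*

$$|\bar S_j-e_j|_q^2\preceq\kappa_{j,q}(e_j+\kappa_{j,q}),\qquad \kappa_{j,q}:=\frac{qv+\sqrt{qd_j}}{\sqrt Q}\le\frac{3\theta_j}A+q\gamma^2 .$$

*The implied constant does not depend on $A$. If $v=1$, the term $q\gamma^2$ can be omitted.*

*Proof.* Consider one block, and write $\lambda=d_j^{-1/\alpha}$, $\nu=\nu_u$ and $\chi=\sqrt{qv/\nu}$. Decompose $U^a=\Delta+Z^a+W^a$, where $\Delta=\mathbf EU^a$ and $\Delta+Z^a$ is the conditional mean given the inputs. The bounds of Lemma 3.1 apply to $Z^a$ and $W^a$, and $\|\Delta\|_\infty\preceq\sqrt v$.

Let $D=D_u^3$, $\langle h,h'\rangle_D=\langle h,T_Dh'\rangle_K$ and $\Xi=\|T_\lambda^{-1/2}T_DT_\lambda^{-1/2}\|$. Then

$$\|T_\lambda^{-1/2}T_Dh\|_K\le\Xi^{1/2}\|h\|_D,\qquad \|h\|_D\le\Xi^{1/2}\|h\|_\lambda .$$

Expand $S_u(d_j)=\langle U^1,U^2\rangle_D$ and condition on $D$. By Lemma 3.1 and the independence of $D_u^1$ and $D_u^2$, the conditional $L^q$ norms satisfy the following bounds.

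- The terms $\langle\Delta,Z^a\rangle_D$ and $\langle\Delta,W^a\rangle_D$ are $\preceq\Xi^{1/2}\chi\|\Delta\|_D$.
- The terms $\langle Z^1,Z^2\rangle_D$, $\langle Z^1,W^2\rangle_D$ and $\langle W^1,Z^2\rangle_D$ are $\preceq\Xi\chi^2$.
- The term $\langle W^1,W^2\rangle_D$ is $\preceq\Xi\sqrt{q(d_j+q)}/\nu$.

Put $e_{u,j}=\|\Delta\|^2$. By (3.4), $\big|\|\Delta\|_D^2-e_{u,j}\big|_q\preceq\chi\sqrt{e_{u,j}}+\chi^2$. By (3.6) and $\Xi\le1/\lambda$, we have $|\Xi|_q\le2$. Integrating over $D$ and using the Cauchy–Schwarz inequality gives

$$|S_u(d_j)-e_{u,j}|_q\preceq\chi\sqrt{e_{u,j}}+\chi^2+\sqrt{qd_j}/\nu .$$

The same bound holds for each even $q'\le q$. So the even moments of $S_u(d_j)-e_{u,j}$ up to order $q$ are bounded by those of a centered Gaussian variable with variance

$$s_u^2\preceq ve_{u,j}/n_u+(qv^2+d_j)/n_u^2 .$$

Symmetrize, expand the $q$-th power of the weighted sum, and compare term by term with the Gaussian sum. Since $n_u\le\sqrt Q$, we obtain

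$$|\bar S_j-e_j|_q^2\preceq q\sum_u\frac{n_u^4}{Q^2}s_u^2\preceq\frac{qve_j}{\sqrt Q}+\frac{q^2v^2+qd_j}Q .$$

This is the first claim. The bound on $\kappa_{j,q}$ follows from (3.3), $n_0\le\sqrt Q$ and $q\le2j\le d_j$. ∎

**PROPOSITION 3.1.** *Let $\bar f_s$ be the conditional mean of $f_s$ given the first three parts of all blocks. For $\rho\in\mathcal P_\beta$ and $0<\beta\le\beta_2$,*

$$\mathbf E\|\bar f_s-f_\rho\|^2+\frac{n_s}N\mathbf E\|f_s-\bar f_s\|^2\preceq\Psi_\beta(N,Q,d_0)+\eta^2.\tag{3.7}$$

*If $f_\rho=0$, the left side is $\preceq d_0/N$.*

*Proof.* The part $D_s^4$ is independent of $\hat\lambda$. By Lemma 3.1 and (3.3), the left side of (3.7) is

$$\preceq\mathbf E\|\tilde f_{\hat\lambda}-f_\rho\|^2+N^{-1}\mathbf E\hat\lambda^{-\alpha}+\eta^2.\tag{3.8}$$

If $d_0^{-1/\alpha}<\lambda_{\min}$, both claims follow from (3.1) and Lemma 3.1. Assume otherwise.

Let $b_j$ be the distance between the functions $\tilde f_\lambda$ at $\lambda=d_j^{-1/\alpha}$ and at $\lambda=d_{j-1}^{-1/\alpha}$. Then $b_j\preceq d_j^{-r}$ by (3.1). Lemma 3.1 gives $|\sqrt{e_{u,j}}-b_j|\preceq\gamma$ for each $u$, and hence $|\sqrt{e_j}-b_j|\preceq\gamma$. Choose a constant $C_1$ such that

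$$A(e_j+2j\gamma^2)\le C_1(d_j^{-2r}+\eta^2)\qquad(1\le j\le J).$$

Let $j_*$ be the largest $j\le J$ with $\theta_j<C_1(d_j^{-2r}+\eta^2)$, or $0$ if there is none.

*The rule rarely goes too far.* For $j>j_*$ we have $e_j\le\theta_j/A$ and $\kappa_{j,2j}\le4\theta_j/A$. For large $A$, Lemma 3.2 gives $|\bar S_j-e_j|_{2j}\le\theta_j/8$. By Markov's inequality, $\mathbf P(\bar S_j>\theta_j)\le16^{-j}$. Therefore

$$\mathbf Ed_{\hat\jmath}\le d_{j_*}+\sum_{j\ge1}d_j16^{-j}\le2d_{j_*}.\tag{3.9}$$

If $f_\rho=0$, then $e_j=0$, $\bar f_s=0$ and we may take $v=1$. The probability bound then holds for every $j\ge1$, so $\mathbf Ed_{\hat\jmath}\le2d_0$. With Lemma 3.1 this proves the last claim.

*The rule rarely misses much signal.* If $e_j\ge2\theta_j+\kappa_{j,2}$, Chebyshev's inequality gives $\mathbf P(\bar S_j\le\theta_j)\preceq\kappa_{j,2}/e_j$. So in every case

$$e_j\,\mathbf P(\bar S_j\le\theta_j)\preceq\theta_j+\gamma^2 .$$

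By (3.1) and the definition of $\hat\jmath$,

$$\|\tilde f_{\hat\lambda}-f_\rho\|\preceq d_{j_*}^{-r}+\sum_{1\le j\le j_*}b_j\mathbf 1\{\bar S_j\le\theta_j\}.$$

We have $J\gamma\preceq\eta$ and $\theta_{j+1}\ge\sqrt2\,\theta_j$. If $j_*\ge1$, we also have $d_{j_*}/N\le\theta_{j_*}\preceq d_{j_*}^{-2r}+\eta^2$. Minkowski's inequality and (3.9) now bound (3.8) by a constant times

$$d_0/N+d_{j_*}^{-2r}+\eta^2 .$$

It remains to bound $d_{j_*}^{-2r}$. If $j_*=J$, it is $\preceq\eta^2$. Otherwise $d=2d_{j_*}$ satisfies

$$d^{-2r}\preceq\sqrt{d\log_2(d/d_0)/Q}+d/N .$$

Thus $d^{2r+1}\succeq N$ or $d^{4r+1}\log_2(d/d_0)\succeq Q$. In the second case, either $d\ge Q^{1/(4r+1)}$ or $\log_2(d/d_0)\le2\ell$, and both give $d\succeq d_*$. Since also $d\ge d_0$, we conclude that $d^{-2r}\preceq\Psi_\beta(N,Q,d_0)$. ∎

## 4. Learning rates of the average estimator

Given the first three parts of all blocks, the local estimators are independent. For deterministic weights $w_s\ge0$ with sum $1$, it follows that

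$$\mathbf E\Big\|\sum_sw_sf_s-f_\rho\Big\|^2\le\sum_sw_s\mathbf E\|\bar f_s-f_\rho\|^2+\sum_sw_s^2\,\mathbf E\|f_s-\bar f_s\|^2.\tag{4.1}$$

*Proof.* **(Proof of Theorem 2.3(i).)** Take $n_0=n$ and $w_s=n/N$. For the isolated estimator, block $s$ uses the pool $\{s\}$. For the pooled estimator, it uses all blocks. Apply (4.1) and Proposition 3.1. ∎

*Proof.* **(Proof of sufficiency in Theorems 2.1 and 2.2.)** Here constants may also depend on the sequence $(n_s)$ and on $\beta_1$, but not on $t$, $\beta$ or $\rho$.

Accept block $s$ if $N_s\ge3$ and $n_s\ge N_s^\mu\log^2N_s$. In the isolated case, also require $n_s\ge cN_s/\sqrt{\bar d_s}$, with $c$ from (2.1). Both thresholds increase with $s$, so a block that meets them at a later time is accepted. By the hypotheses, the number $N_t'$ of observations in accepted blocks satisfies $N_t'\succeq N_t$ for large $t$.

For an accepted block $s$, run the selection rule with $N=N_s$ and $n_0=N_s^\mu\log^2N_s$. Let $d_0$ be $\bar d_s$ rounded up to a power of two. In the isolated case the pool is $\{s\}$. In the pooled case it is $\{u\le s:n_u\ge n_0\}$. The rule needs only the scores $S_u(2^i)$ with $2^i\le n_u$, and these can be computed when block $u$ arrives.

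In both cases,

$$Q\succeq N_s^2/d_0.\tag{4.2}$$

In the isolated case this is the acceptance condition. In the pooled case, Assumption 2.3 gives $Q\succeq n_0N_s$, while the blocks outside the pool contribute at most $n_0N_s$ to $\sum_{u\le s}n_u^2$. So (4.2) follows from (2.2).

Put $d_\beta=N_s^{1/(2r+1)}$ and write $Q=ad_\beta^{4r+1}$. By (4.2), $a\succeq d_\beta/d_0\ge1/2$. Hence

$$\ell=\log\big(e+a^{1/(4r+1)}d_\beta/d_0\big)\preceq a,$$

and so $d_*\succeq d_\beta$. The definition of $\mu$ gives $\eta^2\preceq N_s^{-2b\mu}\le N_s^{-2r/(2r+1)}$. The right side of (3.7) is therefore $\preceq N_s^{-2r/(2r+1)}$.

Let $F_t$ be the running average of the accepted local estimators, with weights $n_s/N_t'$, and let $F_t=0$ until a block is accepted. For large $t$, (4.1) gives

$$R_\beta(F_t)\preceq\frac1{N_t}\sum_{s\le t}n_sN_s^{-\frac{2r}{2r+1}}\le\frac1{N_t}\int_0^{N_t}x^{-\frac{2r}{2r+1}}dx=(2r+1)N_t^{-\frac{2r}{2r+1}} .$$

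The finitely many remaining $F_t$ are bounded. Thus $(F_t)$ is adaptive. ∎

## 5. Small data blocks cannot adapt

The argument rests on one observation. An average with small risk on pure noise must be built from local estimators with small variance. Such estimators can respond to a high-dimensional signal only if the data they see distinguish it from noise.

Let $\mathcal V$ be a $d$-dimensional subspace of $L^2_{\rho_X}$, and let $\tau>0$. Let $f_0$ satisfy $|f_0+h|\le1/2$ almost surely for all $h\in\mathcal V$ with $\|h\|\le\tau$. We drop the index $t$ and write $N=\sum_sn_s$.

**LEMMA 5.1.** *Let $F$ be isolated, with $\epsilon=\mathbf E_{f_0}\|F-f_0\|^2<\infty$. Suppose that a set $\mathcal L$ of blocks satisfies*

$$\sum_{s\in\mathcal L}n_s\le\frac d{8\tau^2},\qquad 8\epsilon\sum_{s\notin\mathcal L}n_s\exp\Big(\frac{2n_s^2\tau^4}d\Big)\le d.\tag{5.1}$$

*Then $\mathbf E_{f_0+h}\|F-f_0-h\|^2\ge\tau^2/16$ for some $h\in\mathcal V$ with $\|h\|=\tau$.*

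*Proof.* Choose an orthonormal basis $\phi_1,\dots,\phi_d$ of $\mathcal V$ that diagonalizes the form $\int hh'(1-f_0^2)^{-1}d\rho_X$. The diagonal entries $w_j$ lie in $[1,4/3]$. For $\omega\in\{\pm1\}^d$ put $h_\omega=\tau d^{-1/2}\sum_j\omega_j\phi_j$ and $\mathbf E_\omega=\mathbf E_{f_0+h_\omega}$. Write $\operatorname{av}$ for the uniform average over sign vectors.

Suppose that all these risks are below $\tau^2/16$. Since $\operatorname{av}h_\omega=0$, the Cauchy–Schwarz inequality gives

$$\operatorname{av}\mathbf E_\omega\langle F,h_\omega\rangle\ge3\tau^2/4.\tag{5.2}$$

We bound the contributions of the two groups of blocks separately.

*Blocks in $\mathcal L$.* Let $F'=\sum_{s\in\mathcal L}\Phi_s$ and $a_j(\omega)=\mathbf E_\omega\langle F',\phi_j\rangle$. Let $\omega^j$ be $\omega$ with its $j$-th sign changed. For one observation, the $\chi^2$ divergence between the laws for $\omega^j$ and $\omega$ is at most $16\tau^2/(3d)$. For all blocks in $\mathcal L$ together, it is at most $e^{2/3}-1<1$. Thus

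$$|a_j(\omega)-a_j(\omega^j)|^2\le\operatorname{Var}_\omega\langle F',\phi_j\rangle .$$

By independence of the blocks, these variances sum to at most the risk of $F$, which is below $\tau^2/16$. Therefore

$$\operatorname{av}\mathbf E_\omega\langle F',h_\omega\rangle=\frac\tau{2\sqrt d}\operatorname{av}\sum_j\omega_j\big(a_j(\omega)-a_j(\omega^j)\big)\le\frac{\tau^2}8.\tag{5.3}$$

*Blocks outside $\mathcal L$.* Let $\Lambda_s^\omega$ be the likelihood ratio of $D_s$ for $f_0+h_\omega$ against $f_0$. Put $H_s=\operatorname{av}(h_\omega\Lambda_s^\omega)$ and $\Phi_s^\circ=\Phi_s-\mathbf E_{f_0}\Phi_s$. Then

$$\operatorname{av}\mathbf E_\omega\langle\Phi_s,h_\omega\rangle=\mathbf E_{f_0}\langle\Phi_s^\circ,H_s\rangle,\qquad \sum_s\mathbf E_{f_0}\|\Phi_s^\circ\|^2\le\epsilon .$$

For independent sign vectors $\omega,\omega'$, let

$$z=\langle h_\omega,h_{\omega'}\rangle=\frac{\tau^2}d\sum_j\omega_j\omega_j',\qquad \tilde z=\frac{\tau^2}d\sum_jw_j\omega_j\omega_j' .$$

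A direct calculation gives $\mathbf E_{f_0}\Lambda_s^\omega\Lambda_s^{\omega'}=(1+\tilde z)^{n_s}$. Every monomial in the signs has a nonnegative average, so we may compare coefficients:

$$\mathbf E_{f_0}\|H_s\|^2=\operatorname{av}\big[z(1+\tilde z)^{n_s}\big]\le\operatorname{av}\big[ze^{2n_sz}\big]=\tau^2\sinh u\,(\cosh u)^{d-1},$$

where $u=2n_s\tau^2/d$. Using $\sinh u\le u\cosh u$ and $\cosh u\le e^{u^2/2}$, we get

$$\mathbf E_{f_0}\|H_s\|^2\le\frac{2n_s\tau^4}d\exp\Big(\frac{2n_s^2\tau^4}d\Big).\tag{5.4}$$

By the Cauchy–Schwarz inequality and (5.1), these blocks contribute at most $\tau^2/2$. Together with (5.3), this contradicts (5.2). ∎

**LEMMA 5.2.** *Let $f_0=0$, let $F$ be pooled, and put $\epsilon=\epsilon(F)$ and $Q=\sum_sn_s^2$. The conclusion of Lemma 5.1 holds in each of the following cases.*

*(a) Assumption 2.4 holds, $\mathcal V$ consists of odd functions, $12N\epsilon\le d$ and $2Q\tau^4\le d$.*

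*(b) $K$ is the cube kernel, $\mathcal V$ is spanned by the first $d$ coordinates, and $8N\epsilon\exp(2Q\tau^4/d)\le d$.*

*Proof.* Keep the notation of the previous proof. In case (a), let $\Gamma$ be the group generated by $\iota$. In case (b), let $\Gamma$ be the group of sign changes of the first $d$ coordinates, and take the $\phi_j$ to be the normalized coordinates.

Applying an element of $\Gamma$ to all inputs of one block changes neither its law under $\mathbf E_0$ nor any $G_s$. Let $\Phi_s^\circ$ be $\Phi_s$ minus its average over the action of $\Gamma$ on block $s$. Given the orbits of all blocks, the $\Phi_s^\circ$ are independent and centered under $\mathbf E_0$, and $\bar F=F-\sum_s\Phi_s^\circ$ is constant. Hence $\sum_s\mathbf E_0\|\Phi_s^\circ\|^2\le\epsilon$.

Let $\bar\Lambda_s^\omega$ be the average of $\Lambda_s^\omega$ over $\Gamma$. It is even in $\omega$, so $\operatorname{av}\mathbf E_\omega\langle\bar F,h_\omega\rangle=0$. Also, $\Phi_s^\circ$ is invariant under the action on every other block. It follows that

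$$\operatorname{av}\mathbf E_\omega\langle F,h_\omega\rangle=\sum_s\mathbf E_0\langle\Phi_s^\circ,H_s\rangle\le\Big(\epsilon\sum_s\mathbf E_0\|H_s\|^2\Big)^{1/2},\tag{5.5}$$

where now $H_s=\operatorname{av}\big(h_\omega\Lambda_s^\omega\prod_{u\ne s}\bar\Lambda_u^\omega\big)$.

In case (a),

$$\mathbf E_0\bar\Lambda_u^\omega\bar\Lambda_u^{\omega'}=\tfrac12\big[(1+z)^{n_u}+(1-z)^{n_u}\big]\le\cosh(n_uz).$$

Since $z$ is symmetric,

$$\mathbf E_0\|H_s\|^2\le\operatorname{av}\Big[z\sinh(n_sz)\prod_{u\ne s}\cosh(n_uz)\Big]\le n_s\operatorname{av}\big[z^2e^{Qz^2/2}\big].$$

The even moments of $z$ are at most those of a centered Gaussian variable with variance $\tau^4/d$. So the last expression is at most

$$\frac{n_s\tau^4}d\Big(1-\frac{Q\tau^4}d\Big)^{-3/2}\le\frac{3n_s\tau^4}d .$$

In case (b), $\bar\Lambda_u^\omega$ does not depend on $\omega$. Its second moment is $\operatorname{av}(1+z)^{n_u}\le\exp(n_u^2\tau^4/(2d))$. With (5.4), this gives $\mathbf E_0\|H_s\|^2\le2n_s\tau^4d^{-1}\exp(2Q\tau^4/d)$.

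In both cases (5.5) is at most $\tau^2/2$, so (5.2) cannot hold. ∎

From now on, $\mathcal V$ is spanned by the first $d$ eigenfunctions, or by the first $d$ odd eigenfunctions when Lemma 5.2(a) is used. Suppose that $f_0=0$, $\beta\ge1/2$ and

$$\tau\le\tfrac12c_0^\beta d^{-r}.\tag{5.6}$$

Then every $h\in\mathcal V$ with $\|h\|\le\tau$ satisfies $\|h\|_\infty\le\|h\|_K\le\|L_K^{-\beta}h\|\le1/2$. All distributions in the lemmas therefore belong to $\mathcal P_\beta$.

*Proof.* **(Proof of necessity in Theorems 2.1 and 2.2.)** Put $N=N_t$ and $d_\beta=N^{1/(2r+1)}$, so that $N^{-2r/(2r+1)}=d_\beta^{-2r}=d_\beta/N$. Adaptivity gives an $M\ge1$ with $R_\beta(F_t)\le Md_\beta/N$ for all $t$ and all $\beta\in[\beta_1,\beta_2]$. Pure noise belongs to $\mathcal P_{\beta_2}$, so $N\epsilon(F_t)\le M\bar d_t$.

Let $d=\lceil24M\bar d_t\rceil$ and $B=68Mc_0^{-2\beta_2}$. For large $t$, there is a $\beta\in[\beta_1\vee\frac12,\beta_2]$ with $d_\beta=Bd$. Set

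$$\tau^2=17Md_\beta/N=17MBd/N .$$

Since $2r\ge1$, we have $d^{-2r}\ge Bd_\beta/N$, and (5.6) holds. But $\tau^2/16>R_\beta(F_t)$. The hypotheses of the lemmas must therefore fail.

In the isolated case, let $\mathcal L=\{s\le t:2n_s^2\tau^4>d\}$. The second inequality in (5.1) holds because $8e<24$. So the first one fails, and

$$\sum_{s\in\mathcal L}n_s>\frac N{136MB}.$$

Every block in $\mathcal L$ has size greater than $N/(17MB\sqrt{2d})$, and $d\le25M\bar d_t$. This proves (2.1).

In the pooled case, $12N\epsilon(F_t)\le d$. Lemma 5.2(a) then forces

$$\sum_{s\le t}n_s^2>\frac d{2\tau^4}=\frac{N^2}{2(17MB)^2d},$$

which proves (2.2). ∎

*Proof.* **(Proof of Theorem 2.3(ii).)** We take equality in (5.6), so that either lemma, when it applies, gives $R_\beta(F)\succeq d^{-2r}$.

First regard all the data as one block, which makes any estimator isolated, and put this block in $\mathcal L$. With $d=\lceil2N^{1/(2r+1)}\rceil$, Lemma 5.1 gives $R_\beta(F)\succeq N^{-2r/(2r+1)}$. Since also $R_\beta(F)\ge\epsilon(F)$, we have the first two terms of (2.3).

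For the third term, let $x=Q^{1/(4r+1)}/d_0$, so that $\ell=\log(e+x)$. There is an absolute constant $C_2\ge12$ with $8(e+x)^{1/8}\le C_2(1\vee x/\ell)$ for all $x>0$. Take $d=\lceil C_2(d_0\vee d_*)\rceil$. Then

$$2Q\tau^4/d\le Qd^{-4r-1}/8\le\ell/8 .$$

Since $d_*\ge d_0x/\ell$, it follows that

$$8N\epsilon(F)\exp(2Q\tau^4/d)\le8d_0(e+x)^{1/8}\le d .$$

Lemma 5.1 with $\mathcal L=\emptyset$ settles the isolated case. Lemma 5.2(b) settles the pooled case for the cube kernel. Under Assumption 2.4, apply Lemma 5.2(a) with $d=\lceil12(d_0\vee Q^{1/(4r+1)})\rceil$. ∎

*Proof.* **(Proof of Theorem 2.4.)** For an integer $M\ge1$, let

$$\mathcal C_M=\big\{f\in\mathcal B_\beta:\ \mathbf E_f\|F_t-f\|^2\le MN_t^{-2r/(2r+1)}\text{ for all }t\ge M\big\}.$$

Convergence in $\mathcal B_\beta$ implies uniform convergence. The density of the sample with respect to pure noise is $\prod_i(1+y_if(x_i))$. By Fatou's lemma, $\mathcal C_M$ is closed.

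Suppose that $\mathcal C_M$ has an interior point. It then contains a closed ball of some radius $\delta>0$ around a finite combination of eigenfunctions $f_0=L_K^\beta g_0$, with $\|g_0\|+\delta\le1/2$. Put

$$d_\beta=N_t^{1/(2r+1)},\qquad B=17M\delta^{-2}c_0^{-2\beta},\qquad d=\lfloor d_\beta/B\rfloor,\qquad \tau^2=17Md_\beta/N_t .$$

Then $\tau\le\delta\sigma_d^\beta$. So $f_0+h$ lies in the ball whenever $h\in\mathcal V$ and $\|h\|\le\tau$.

The hypotheses give $N_t\mathbf E_{f_0}\|F_t-f_0\|^2=o(d)$ and $\max_{s\le t}n_s^2\tau^4/d\to0$. For large $t$, Lemma 5.1 applies with $\mathcal L=\emptyset$. It produces a point of the ball with risk at least $\tau^2/16>Md_\beta/N_t$, a contradiction.

Every $\mathcal C_M$ is therefore nowhere dense. By Baire's theorem, the complement of $\bigcup_M\mathcal C_M$ is a dense $G_\delta$ set, and on this set the upper limit in the theorem is infinite. ∎
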